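# MHE with a constant parameter prior — A short proof of practical robust stability

Claude

*Autonomous unpublished manuscript*

**Abstract** — In this paper, we give a short proof of a theorem of Muntwiler, Köhler, and Zeilinger on moving horizon estimation (MHE) for nonlinear systems with unknown constant parameters. Suppose that some robustly exponentially stable state estimator exists, the MHE cost is weighted accordingly and attains its minimum, and the horizon is long enough. The theorem states that MHE with a constant parameter prior is then practically robustly stable, without persistency of excitation (PE). We bound the error over one window by a single triangle inequality. Subtracting the state of a scalar filter then cancels all noise terms and leaves a recursion driven only by the bias of the parameter prior. The proof needs no converse Lyapunov theorem and no expansion over past windows. It yields the original horizon condition and decay rates, with half the original offset.

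## I. Introduction

State estimators often have to work with model parameters that the available data cannot identify. If such parameters are updated recursively, noise can make them drift and corrupt the state estimate. Muntwiler, Köhler, and Zeilinger [1] avoid this by regularizing every moving horizon estimation (MHE) problem toward the same parameter prior. Under exponential detectability of the state and a lower bound on the horizon, their main result [1, Thm. 1] bounds the state error without persistency of excitation (PE). In this paper, we give a shorter, self-contained proof of that result.

*Related work:* The proof in [1] extends the Lyapunov analysis of Schiller et al. [2]. It first obtains a Lyapunov function from the necessity and converse theorems of [3], which generalize those of Allan, Rawlings, and Teel [4]. It then derives a decrease over one window, expands this decrease over all past windows, and merges the resulting double sums. A related scheme with an adaptive parameter prior is analyzed in [5] under a different detectability condition.

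For known parameters, MHE has also been analyzed directly from bounds on trajectories, see Knüfer and Müller [6], Hu [7], and Alessandri [8]. Closest to our estimate over one window is the work of Schiller, Buschermöhle, and Müller [9, Lem. 9]. They apply the triangle inequality to the square root of the cost, for known parameters and a quadratic Lyapunov function. The underlying factor-two argument is classical in optimal recovery [10].

We borrow two further ideas. Feeding an estimator the data of a second trajectory is the usual way to show that detectability is necessary [3], [4], [11]. Splitting a discount factor to pass from a sum to a maximum is also standard, see [2, Eq. (21)].

*Contribution:* We express detectability as one Lipschitz inequality in the seminorm that the MHE minimizes (Section II). This inequality follows in a few lines from the existence of an exponentially stable estimator, and it also holds for all weights allowed in [1]. An example shows that the horizon condition and the decay rate of the initial error cannot be improved if every choice of minimizers is allowed (Section III).

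We then prove [1, Thm. 1] under its original hypotheses (Section IV and Appendix A). The main simplification is to study the excess of the squared error over the state of a scalar filter, since this excess obeys a recursion without noise. Comparison with a scalar system is a familiar technique, and the theorem is due to [1]. Our contribution is the shorter argument, which uses none of the cited results as a premise. Section V compares it with the existing proofs.

*Notation:* The integers in $[a,b]$ and $[a,\infty)$ are $\mathbb I_{[a,b]}$ and $\mathbb I_{\ge a}$. For $P\succeq0$, we write $\|x\|_P^2=x^\top Px$, and $\lambda_{\min}(P)$, $\lambda_{\max}(P)$ for the extreme eigenvalues. For $A,B\succ0$, the largest generalized eigenvalue $\lambda_{\max}(A,B)$ is the least $\lambda$ with $A\preceq\lambda B$. Empty sums and maxima are zero, and $0^0=1$.

## II. Setup and Preliminaries

This section recalls the setting of [1] and derives the only property of the system that the proof uses.

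### A. Problem Formulation

The system is

$$x_{t+1}=f(x_t,u_t,w_t,\theta),\qquad y_t=h(x_t,u_t,w_t,\theta),\tag{1}$$

with state $x_t$, known input $u_t$, noise $w_t$, unknown constant parameter $\theta$, and output $y_t\in\mathbb Y=\mathbb R^{n_{\mathrm y}}$. Its variables satisfy

$$x_t\in\mathbb X\subseteq\mathbb R^{n_{\mathrm x}},\qquad w_t\in\mathbb W\subseteq\mathbb R^{n_{\mathrm w}},\qquad\theta\in\Theta\subseteq\mathbb R^{n_\theta}.\tag{2}$$

For given inputs and $s\le t$, we record a solution of (1)–(2) on $\mathbb I_{[s,t]}$ as the vector

$$\xi=\big(x_s,\theta,\{w_j,y_j\}_{j=s}^{t-1}\big),$$

which determines the final state $x_t$. The set of these vectors is $\Sigma_s^t$.

**Definition 1 (State estimator [1, Def. 1]).** A state estimator consists of maps $\Psi_t$, $t\in\mathbb I_{\ge0}$, that assign an estimate $\hat x_t\in\mathbb X$ to data

$$\big(\bar x_0,\bar\theta_0,\{\bar w_j,\bar y_j\}_{j=0}^{t-1}\big)\in\mathbb X\times\Theta\times(\mathbb W\times\mathbb Y)^t.$$

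The dependence on the known inputs is left implicit.

**Definition 2 (Incremental input-to-output practical stability [1, Def. 2]).** An estimator is exponentially $\delta$-IOpS with offset $\epsilon\ge0$ if there are $C_1,C_2,C_3>0$ and $\lambda_1,\lambda_2,\lambda_3\in[0,1)$ such that

$$\begin{aligned}\|x_t-\hat x_t\|\le\max\Big\{&C_1\lambda_1^t\,\|(x_0-\bar x_0,\ \theta-\bar\theta_0)\|,\\&\max_{j\in\mathbb I_{[0,t-1]}}C_2\lambda_2^{t-1-j}\|w_j-\bar w_j\|,\\&\max_{j\in\mathbb I_{[0,t-1]}}C_3\lambda_3^{t-1-j}\|y_j-\bar y_j\|,\ \epsilon\Big\}\end{aligned}\tag{3}$$

for all $t$, all inputs, all solutions in $\Sigma_0^t$, and all data. As in [1], the offset may depend on $\theta-\bar\theta_0$. If $\epsilon=0$, the estimator is called exponentially $\delta$-IOS.

**Assumption 1 (Existence of a stable estimator [1, Ass. 1]).** Some state estimator for (1)–(2) is exponentially $\delta$-IOS.

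### B. Detectability

By *weights* we mean a number $\eta\in[0,1)$ together with matrices $P_1,P_{2,\mathrm x},P_{2,\theta}\succ0$ and $Q,R\succeq0$. For any vector $\xi$ of the above format, whether a solution or not, let

$$|\xi|_{s,t}^2=\eta^{t-s}\big(\|x_s\|_{P_{2,\mathrm x}}^2+\|\theta\|_{P_{2,\theta}}^2\big)+\sum_{j=s}^{t-1}\eta^{t-1-j}\big(\|w_j\|_Q^2+\|y_j\|_R^2\big).\tag{4}$$

This quadratic form is positive semidefinite, so $|\cdot|_{s,t}$ is a seminorm.

**Definition 3 (Admissible weights).** The weights are admissible if, for all inputs and all $s\le t$,

$$\|x_t-\tilde x_t\|_{P_1}\le|\xi-\tilde\xi|_{s,t}\qquad\text{for all }\xi,\tilde\xi\in\Sigma_s^t.\tag{5}$$

In [1], the weights are taken from an exponential incremental input/output-to-output stability ($\delta$-IOOS) Lyapunov function. This is a function $W_\delta\ge0$ with

$$\|x-\tilde x\|_{P_1}^2\le W_\delta(x,\tilde x,\theta,\tilde\theta)\le\|x-\tilde x\|_{P_{2,\mathrm x}}^2+\|\theta-\tilde\theta\|_{P_{2,\theta}}^2,\tag{6a}$$

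$$W_\delta(x^+,\tilde x^+,\theta,\tilde\theta)\le\eta W_\delta(x,\tilde x,\theta,\tilde\theta)+\|w-\tilde w\|_Q^2+\|y-\tilde y\|_R^2\tag{6b}$$

for all $(x,w,\theta),(\tilde x,\tilde w,\tilde\theta)\in\mathbb X\times\mathbb W\times\Theta$ and every common input. Here $x^+,\tilde x^+$ and $y,\tilde y$ are the successor states and outputs under (1).

**Proposition 1.**

(a) The weights of any function satisfying (6) are admissible.

(b) Let Assumption 1 hold with constants $\tilde C_i,\tilde\lambda_i$. Choose any $\eta\in[\max_i\tilde\lambda_i^2,1)$ and any $P_{2,\mathrm x},P_{2,\theta},Q,R\succ0$, and let $m$ be the least eigenvalue of these four matrices. With $P_1=(m/\max_i\tilde C_i^2)I$, the weights are admissible.

*Proof.* (a) Apply (6b) along the two solutions from $s$ to $t$, and (6a) at both ends. The result is the square of (5).

(b) The system is time-invariant and the inputs are arbitrary, so we may take $s=0$. Give the assumed estimator the data $\tilde\xi$. For the solution $\tilde\xi$, the right side of (3) vanishes, so $\Psi_t(\tilde\xi)=\tilde x_t$. For the solution $\xi$, Inequality (3) therefore bounds $\|x_t-\tilde x_t\|$. Since $\tilde\lambda_i^2\le\eta$, the square of every entry of that maximum is at most $(\max_i\tilde C_i^2/m)\,|\xi-\tilde\xi|_{0,t}^2$. ∎

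### C. MHE with a Constant Parameter Prior

Fix a horizon $M\in\mathbb I_{\ge1}$ and set $\hat x_0=\bar x_0$. At time $t$, let $s=\max\{t-M,0\}$ and collect the priors and the data of the window in

$$\zeta_t=\big(\hat x_s,\bar\theta_0,\{\bar w_j,\bar y_j\}_{j=s}^{t-1}\big).$$

The MHE problem [1, Eqs. (11)–(12)] has feasible set $\Sigma_s^t$ and cost $2|\xi-\zeta_t|_{s,t}^2$. Thus it selects a nearest solution

$$\hat\xi_t\in\operatorname*{arg\,min}_{\xi\in\Sigma_s^t}|\xi-\zeta_t|_{s,t},\tag{7}$$

and $\hat x_t$ is the final state of $\hat\xi_t$. At $t=0$, this agrees with $\hat x_0=\bar x_0$. As in [1], we assume throughout that a minimizer exists, and any minimizer may be chosen. The estimation error is $\hat e_t=\hat x_t-x_t$.

## III. Motivating Example

The following example, which the proof does not use, shows how precise the analysis has to be. For $a\in(0,1)$, consider

$$x_{t+1}=ax_t,\qquad y_t=\sqrt{|x_t(x_t-u_t)|},$$

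with $\mathbb X=\mathbb R$ and $\mathbb W=\Theta=\{0\}$. The estimator $a^t\bar x_0$ satisfies Assumption 1. Moreover, $W_\delta=(x-\tilde x)^2$ satisfies (6) with $\eta=a^2$ and all other weights equal to one. Take $x_0=0$, $\bar x_0=1$, $\bar y_j=y_j=0$, and $u_j=2^{\lfloor j/M\rfloor+1}a^j$.

Suppose that $s$ is a multiple of $M$ and $\hat x_s=u_s/2$, as is the case for $s=0$. At time $t=s+M$, the solution $\xi$ with initial state $z$ has

$$|\xi-\zeta_t|_{s,t}^2=\eta^M\big(u_s^2/4+q\big)+M\eta^{M-1}|q|,\qquad q=z(z-u_s).$$

Since $M\eta^{M-1}>\eta^M$, the minimizers are $z=0$ and $z=u_s$. The second gives $\hat x_t=a^Mu_s=u_t/2$. Repeating this choice yields

$$\hat e_{kM}^2=(4\eta^M)^k,\qquad k\in\mathbb I_{\ge0}.\tag{8}$$

Hence the factor $4$ per window that appears in [1, Thm. 1] can actually occur. A proof of that theorem cannot give away any further factor from one window to the next.

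## IV. Robust Stability without Persistency of Excitation

In this section, we state the stability result (Section IV-A) and compare it with the example (Section IV-B).

### A. Theoretical Analysis

**Theorem 1 (MHE is $\delta$-IOpS, cf. [1, Thm. 1]).** Let the weights be admissible, and let the horizon satisfy

$$\rho^M:=4\eta^M\lambda_{\max}(P_{2,\mathrm x},P_1)<1,\qquad\rho\in[0,1).\tag{9}$$

Write $p=\lambda_{\min}(P_1)$. Then the MHE (7) satisfies (3) for all $t\in\mathbb I_{\ge0}$ with

$$\lambda_1=\sqrt\rho,\qquad\lambda_2=\lambda_3=\sqrt[4]\rho,\qquad\epsilon=\frac4{\sqrt{1-\rho}}\sqrt{\frac{\lambda_{\max}(P_{2,\theta})}{p}}\,\sqrt\rho^{\,M}\,\|\bar\theta_0-\theta\|,\tag{10}$$

and any $C_1,C_2,C_3>0$ such that

$$C_1^2\ge\frac{16\max\{\lambda_{\max}(P_{2,\mathrm x}),\lambda_{\max}(P_{2,\theta})\}}p,\qquad C_2^2\ge\frac{16\lambda_{\max}(Q)}{p(1-\sqrt\rho)},\qquad C_3^2\ge\frac{16\lambda_{\max}(R)}{p(1-\sqrt\rho)}.\tag{11}$$

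The bound remains true with $\epsilon/2$ in place of $\epsilon$.

Appendix A contains the proof. By Proposition 1(a), the theorem covers every choice of weights allowed in [1]. Since (9) and (10) are the horizon condition, rates, and offset stated there, [1, Thm. 1] follows in full. By Proposition 1(b), Assumption 1 alone provides admissible weights, and (9) then holds for all sufficiently large $M$.

The argument also covers full information estimation (FIE), that is, Problem (7) with $s=0$ at all times.

**Corollary 1 (FIE is $\delta$-IOS, cf. [1, Cor. 1]).** For admissible weights, FIE is exponentially $\delta$-IOS.

*Proof.* Define $v_t$ by (13) with $\eta$ in place of $\rho$. Inequality (12) with $s=0$ reads $\|\hat e_t\|_{P_1}^2\le4v_t$. Step 3 of Appendix A now applies with $\rho=\eta$ and $\beta=\epsilon=0$. ∎

### B. Motivating Example Revisited

In Section III we have $\rho^M=4\eta^M$, and both the noise and the parameter bias vanish. By (8), $|\hat e_t|=\sqrt\rho^{\,t}$ whenever $M$ divides $t$. Thus the rate $\lambda_1$ in (10) is attained, and the error does not converge if (9) fails. Neither can be improved in a statement that covers all such systems and all choices of minimizers.

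## V. Discussion

In this section, we compare the proof with earlier arguments.

### A. Lyapunov-Based Analysis

The table lists the parts of the original proof and what replaces them.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Obtain weights from Assumption 1 | Necessity theorem and converse Lyapunov theorem from [3] | Evaluate (3) twice |
| Bound one window | Three applications of Young's inequality and reassembly of the cost | One triangle inequality |
| Link the windows | Write $t=kM+l$, expand $k$ windows, insert the first one, and reindex double sums | The noise-free recursion (15) |
| Obtain the maximum form | Termwise square roots and a conversion cited from [2] | One geometric series |

No Lyapunov function is constructed in our proof. For completeness, we show that one can be recovered afterwards.

**Remark 1 (Existence of a Lyapunov function).** All admissible weights with $\eta>0$ satisfy (6) for a function of available-storage type [12], compare [3], [4]. Write $\ell_j=\|w_j-\tilde w_j\|_Q^2+\|y_j-\tilde y_j\|_R^2$ and set

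$$W_\delta(x,\tilde x,\theta,\tilde\theta)=\sup\ \eta^{-t}\Big(\|x_t-\tilde x_t\|_{P_1}^2-\sum_{j=0}^{t-1}\eta^{t-1-j}\ell_j\Big).$$

The supremum is over all $t\ge0$, all inputs, and all pairs in $\Sigma_0^t$ starting from $(x,\theta)$ and $(\tilde x,\tilde\theta)$. Outside $\mathbb X^2\times\Theta^2$, set $W_\delta=0$.

The choice $t=0$ gives the lower bound in (6a), and (5) gives the upper bound. Inequality (6b) is trivial if a successor state leaves $\mathbb X$. Otherwise, take a pair starting from the successor states, and let $J$ be its value in the supremum. Prepending the given step, with $\ell=\|w-\tilde w\|_Q^2+\|y-\tilde y\|_R^2$, produces a pair of value $(J-\ell)/\eta\le W_\delta(x,\tilde x,\theta,\tilde\theta)$. Taking the supremum over $J$ gives (6b).

### B. Other Analyses for Known Parameters

The analysis in [6] also avoids Lyapunov functions, but it applies the triangle inequality term by term. For a quadratic sum-based cost, [6, Prop. 7] gives a factor of at least $8$ where (9) has $4$. The windows are then linked by a blockwise expansion [6, Thm. 14].

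The estimate in [9, Lem. 9] has the correct factor. There it is propagated through a weighted maximum of past errors, as part of a closed-loop analysis. The resulting bound involves an auxiliary rate and the undiscounted supremum of the noise. The subtraction used here keeps both the exact rate and the discounting required in (3).

## VI. Conclusion

We gave a short proof that MHE with a constant parameter prior is practically robustly stable under the hypotheses of [1]. Detectability makes the final state Lipschitz in the seminorm of the cost, and optimality bounds the error over one window. After a scalar filter is subtracted, only the parameter bias passes from one window to the next. It would be interesting to see whether the same subtraction also shortens the analysis of schemes that update the parameter prior, such as [5].

## References

[1] S. Muntwiler, J. Köhler, and M. N. Zeilinger, "MHE under parametric uncertainty — Robust state estimation without informative data," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2025.3633537; arXiv:2312.14049.

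[2] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, pp. 7466–7481, 2023.

[3] S. Muntwiler, J. Köhler, and M. N. Zeilinger, "Nonlinear functional estimation: Functional detectability and full information estimation," arXiv:2312.13859, 2023.

[4] D. A. Allan, J. B. Rawlings, and A. R. Teel, "Nonlinear detectability and incremental input/output-to-state stability," *SIAM J. Control Optim.*, vol. 59, pp. 3017–3039, 2021.

[5] J. D. Schiller and M. A. Müller, "Nonlinear moving horizon estimation for robust state and parameter estimation — extended version," arXiv:2312.13175, 2023.

[6] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," *Automatica*, vol. 150, art. 110603, 2023. Result numbers refer to arXiv:2105.02764.

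[7] W. Hu, "Generic stability implication from full information estimation to moving-horizon estimation," arXiv:2105.10125, 2021.

[8] A. Alessandri, "Robust moving horizon estimation for nonlinear systems: From perfect to imperfect optimization," *Automatica*, vol. 175, art. 112187, 2025.

[9] J. D. Schiller, P. Buschermöhle, and M. A. Müller, "A unified framework for the theoretical analysis of output-feedback MPC," arXiv:2612.19720, 2026.

[10] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[11] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Syst. Control Lett.*, vol. 29, pp. 279–290, 1997.

[12] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, pp. 321–351, 1972.

## Appendix

### A. Proof of Theorem 1

If $\mathbb X$ is a single point, the error is zero. Otherwise, (5) with $s=t$ and $\theta=\tilde\theta$ gives $\lambda_{\max}(P_{2,\mathrm x},P_1)\ge1$. Hence $4\eta^M\le\rho^M$ and $\eta\le\rho$.

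*Step 1: One window.* Let $s=\max\{t-M,0\}$, and let $\xi\in\Sigma_s^t$ be the true solution on the window. By (7), $\hat\xi_t$ is at least as close to $\zeta_t$ as $\xi$ is. Thus (5) and the triangle inequality give

$$\|\hat e_t\|_{P_1}\le|\hat\xi_t-\xi|_{s,t}\le2|\xi-\zeta_t|_{s,t}.\tag{12}$$

*Step 2: Cancelling the noise.* Put $b=\|\theta-\bar\theta_0\|_{P_{2,\theta}}^2$ and $d_j=\|w_j-\bar w_j\|_Q^2+\|y_j-\bar y_j\|_R^2$. Define a scalar filter $v_t$ and the excess $g_t$ by

$$v_0=\|\hat e_0\|_{P_{2,\mathrm x}}^2+b,\qquad v_{t+1}=\rho v_t+d_t,\qquad g_t=\|\hat e_t\|_{P_1}^2-4v_t.\tag{13}$$

Since $\eta\le\rho$, the noise terms in $|\xi-\zeta_t|_{s,t}^2$ sum to at most $\sum_{j=s}^{t-1}\rho^{t-1-j}d_j=v_t-\rho^{t-s}v_s$. Squaring (12) therefore yields

$$g_t\le4\eta^{t-s}\big(\|\hat e_s\|_{P_{2,\mathrm x}}^2+b\big)-4\rho^{t-s}v_s.\tag{14}$$

For $t\le M$, we have $s=0$ and hence $g_t\le4(\eta^t-\rho^t)v_0\le0$. For $t>M$, we have $s=t-M$. Inserting $4\eta^MP_{2,\mathrm x}\preceq\rho^MP_1$ and $4\eta^M\le\rho^M$ in (14) gives

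$$g_t\le\rho^M(g_{t-M}+b).\tag{15}$$

The number $\beta=\rho^Mb/(1-\rho)\ge0$ satisfies $\rho^M(\beta+b)\le\rho\beta+(1-\rho)\beta=\beta$. By induction, $g_t\le\beta$ for all $t$.

*Step 3: The constants.* Fix $t$, and let $r$ be the right side of (3) with the constants (10)–(11) and the offset $\epsilon/2$. Each entry of that maximum is at most $r$. Hence, for $k\in\mathbb I_{[0,t-1]}$,

$$\rho^tv_0\le\frac{pr^2}{16},\qquad\sqrt\rho^{\,k}d_{t-1-k}\le(1-\sqrt\rho)\frac{pr^2}8,\qquad\beta\le\frac{p\epsilon^2}{16}\le\frac{pr^2}4.$$

Multiplying the middle inequality by $\sqrt\rho^{\,k}$ and summing over $k$, we obtain

$$v_t=\rho^tv_0+\sum_{k=0}^{t-1}\rho^kd_{t-1-k}\le\frac{3pr^2}{16}.$$

Consequently, $p\|\hat e_t\|^2\le\|\hat e_t\|_{P_1}^2\le4v_t+\beta\le pr^2$. This is (3) with offset $\epsilon/2$, and it implies (3) with offset $\epsilon$. ∎
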